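\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A series-parallel proof of the log-concavity conjecture for the ergodic capacity bound of MIMO channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Jiang, Li, Gershman and McKay bounded the ergodic capacity of a {\bf MIMO} channel by a permanent. They conjectured that $\Per(A\diag(\lambda))$ is log-concave on the non-negative orthant for every non-negative rectangular matrix $A$. Gurvits proved this by showing that the polynomial is zero or {\bf H-Stable}. We obtain both the log-concavity and the stability from one short induction: a nonzero polynomial of this form is a product of functions built from the variables by sums, positive multiples and parallel sums. The proof needs only the expansion of a permanent along a row and a column, and one completed square.
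\end{abstract}

\section{The conjecture}

Let $A=(a_{ij})$ be an $M\times N$ matrix, $1\le M\le N$. For an $M$-element set $S\subset\{1,\dots,N\}$, write $A_S$ for the square matrix formed by the columns in $S$, and $\Per(A_S)$ for its {\bf permanent}. Put
\begin{equation}\label{F}
F_A(\lambda_1,\dots,\lambda_N)=\sum_{|S|=M}\Per(A_S)\prod_{j\in S}\lambda_j .
\end{equation}
This is the rectangular permanent $\Per(A\diag(\lambda))$. We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$ and $\log 0=-\infty$.

\begin{conjecture}[\cite{gao}]\label{conj}
If $A$ has non-negative entries, then $\log F_A$ is concave on $\R_+^N$.
\end{conjecture}

Let $H=\{z\in\mathbb{C}:\operatorname{Re}z>0\}$. A homogeneous polynomial with non-negative coefficients is {\bf H-Stable} if it has no zero in $H^N$. Gurvits \cite{gur} settled the conjecture in the following stronger form, which is the statement we reprove.

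\begin{theorem}\label{main}
If $A$ has non-negative entries, then $\log F_A$ is concave on $\R_+^N$, and $F_A$ is either zero or {\bf H-Stable}.
\end{theorem}

Our induction combines the recursion of Heilmann and Lieb \cite{HL} with the concavity argument of Marcus and Lopes \cite{ML}. No result from these or other papers is used in the proof. Earlier work is discussed in Section~\ref{concl}.

\section{Series-parallel functions}

{\it The material in this section is classical in the theory of electrical networks; see \cite{SH,AD}. We include the short proof.}

\medskip
The half-plane $H$ is closed under addition, under multiplication by positive reals, and under $z\mapsto 1/z=\bar z/|z|^2$. Hence, if $f$ and $g$ map $H^N$ into $H$, so do
\begin{equation}\label{ops}
cf\quad(c>0),\qquad f+g,\qquad f:g=\Big(\frac1f+\frac1g\Big)^{-1}.
\end{equation}
The last of these is the {\bf parallel sum} of $f$ and $g$.

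\begin{definition}
A function $H^N\to H$ is {\bf series-parallel} if it can be built from the coordinates $\lambda_1,\dots,\lambda_N$ by finitely many operations (\ref{ops}). A coordinate may be used more than once.
\end{definition}

\begin{example}\label{ex}
If $f_0,f_1,\dots,f_n$ are series-parallel, $n\ge0$, and $c_1,\dots,c_n\ge 0$, then
$$
\Big(\frac1{f_0}+\sum_{k=1}^n\frac{c_k}{f_k}\Big)^{-1}
$$
is series-parallel. It is the iterated parallel sum of $f_0$ and the functions $f_k/c_k$ with $c_k>0$.
\end{example}

\begin{fact}\label{conc}
Every series-parallel function is positive and concave on $\R_{++}^N$.
\end{fact}

\begin{proof}
The coordinates are positive and concave, and these properties pass to $cf$ and $f+g$. If $f,g>0$, then $f:g>0$, and for real $t$
$$
t^2f+(1-t)^2g=(f:g)+\frac{\big(tf-(1-t)g\big)^2}{f+g}.
$$
Thus $f:g=\min_{t\in\R}\big(t^2f+(1-t)^2g\big)$ at every point. When $f$ and $g$ are concave, this is a minimum of concave functions, so it is concave.
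\end{proof}

\section{Proof of the conjecture}

Fix a non-negative matrix $A$. For a set $I$ of rows and a set $J$ of columns, define the polynomial
$$
F_{I,J}=\sum_{\sigma:I\to J\ \text{injective}}\ \prod_{i\in I}a_{i\sigma(i)}\lambda_{\sigma(i)} .
$$
In particular $F_{\emptyset,J}=1$. When $I$ and $J$ consist of all rows and all columns, grouping the maps $\sigma$ by their image gives $F_{I,J}=F_A$.

Write $I-i$ for $I\setminus\{i\}$. Sorting the maps by the column assigned to row $i$, or by the row (if any) assigned to column $j$, gives the two expansions
\begin{align}
F_{I,J}&=\sum_{j\in J}a_{ij}\,\lambda_j\,F_{I-i,\,J-j} &&(i\in I),\label{row}\\
F_{I,J}&=F_{I,\,J-j}+\lambda_j\sum_{k\in I}a_{kj}\,F_{I-k,\,J-j} &&(j\in J).\label{col}
\end{align}

\begin{proposition}\label{key}
If $F_{I,J}\not\equiv0$ and $i\in I$, then $F_{I,J}=r\,F_{I-i,\,J}$ on $H^N$ for some series-parallel function $r$.
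\end{proposition}

\begin{proof}
We use induction on $|I|$. Put $K=I-i$. Let $J'$ be the set of $j\in J$ whose term in (\ref{row}) is not the zero polynomial. This set is non-empty.

Fix $j\in J'$, so that $a_{ij}>0$ and $F_{K,\,J-j}\not\equiv0$. For each $k\in K$, the induction hypothesis gives a series-parallel function $r_{kj}$ with
$$
F_{K-k,\,J-j}=F_{K,\,J-j}\,/\,r_{kj}.
$$
The division is legitimate because $r_{kj}$ takes values in $H$. (If $|I|=1$, then $K$ is empty and no hypothesis is used.) Substituting into the expansion (\ref{col}) of $F_{K,J}$, we obtain
$$
F_{K,J}=\lambda_jF_{K,\,J-j}\Big(\frac1{\lambda_j}+\sum_{k\in K}\frac{a_{kj}}{r_{kj}}\Big).
$$
The bracket lies in $H$, so we may solve for $\lambda_jF_{K,\,J-j}$ and insert the result in (\ref{row}). This gives $F_{I,J}=r\,F_{K,J}$ with
\begin{equation}\label{rec}
r=\sum_{j\in J'}a_{ij}\Big(\frac1{\lambda_j}+\sum_{k\in K}\frac{a_{kj}}{r_{kj}}\Big)^{-1},
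\end{equation}
and $r$ is series-parallel by Example~\ref{ex}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $F_A\not\equiv0$. In Proposition~\ref{key}, the identity $F_{I,J}=rF_{I-i,\,J}$ forces $F_{I-i,\,J}\not\equiv0$. We can therefore remove the rows one at a time until we reach $F_{\emptyset,J}=1$, which yields
\begin{equation}\label{prod}
F_A=r_1r_2\cdots r_M\quad\text{on }H^N,\qquad r_1,\dots,r_M\ \text{series-parallel}.
\end{equation}
Every factor takes values in $H$, so $F_A$ is {\bf H-Stable}. On $\R_{++}^N$ every factor is positive and concave by Fact~\ref{conc}, so $\log F_A=\sum_i\log r_i$ is concave there. Finally, the inequality
$$
F_A(tx+(1-t)y)\ge F_A(x)^tF_A(y)^{1-t}\qquad(0<t<1)
$$
extends by continuity from $x,y\in\R_{++}^N$ to $x,y\in\R_+^N$.
\end{proof}

\begin{remark}
The capacity bound of \cite{gao} involves $\log\Per\big([\,\mathrm{Id}\ \ \Omega\diag(\lambda)\,]\big)$, where $\Omega$ is a non-negative matrix of any shape. To see that it is concave on the non-negative orthant, apply Theorem~\ref{main} to $A=[\,\mathrm{Id}\ \ \Omega\,]$ and set the variables of the identity block equal to $1$.
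\end{remark}

\section{Conclusion}\label{concl}

The earlier proofs that we know obtain the concavity from a general theory of polynomials. Gurvits \cite{gur} shows that differentiating and setting a variable to zero preserves stability, using strictly stable approximations and a Hurwitz-type limit theorem. He then inverts the variables and deduces log-concavity by factoring bivariate restrictions, an argument that goes back to G{\aa}rding \cite{gar}. The stability of $F_A$ had already been derived from the Heilmann--Lieb theorem by Choe, Oxley, Sokal and Wagner \cite[Theorem 10.2]{COSW}; on that route the passage from stability to concavity is still needed. Log-concavity also follows from the theory of Lorentzian polynomials \cite{BH}, since $F_A$ is the multi-affine part of a product of non-negative linear forms.

Here the concavity is not deduced from stability: both are read off from (\ref{prod}). There is no perturbation of $A$, no limit of stable polynomials, and no appeal to the fundamental theorem of algebra or to Hessians. For Conjecture~\ref{conj} alone, one can replace $H$ by $\R_{++}$ throughout. The result is a direct real-variable proof, a possibility left open at the end of \cite{gur}.

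The ingredients are old. Formula (\ref{rec}) consists of two consecutive steps of the Heilmann--Lieb recursion \cite{HL}, with every row required to be matched, and the use of that recursion to keep ratios in a half-plane is theirs. Unrolling it leads to Godsil's tree of paths \cite{god}. Proving concavity of a product through its successive quotients is the method of Marcus and Lopes \cite{ML} for the elementary symmetric polynomials. That is the case of the all-ones matrix, where (\ref{rec}) becomes the parallel-sum identity of Anderson, Morley and Trapp \cite{AMT}; see also \cite[(2.5)]{sra}. What this note adds is the observation that, for every non-negative matrix, the double step uses only the operations (\ref{ops}), so that the Heilmann--Lieb induction carries concavity with it.

Proposition~\ref{key} also gives an elementary proof of a conjecture of Bapat \cite{bap}, which Br\"and\'en \cite{bra} proved using hyperbolic polynomials. It states that for $0\le k<N$ and $b_0,\dots,b_k\in\R_{++}^N$, the quotient of $N\times N$ permanents
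$$
Q(x)=\frac{\Per(b_1,\dots,b_k,x,\dots,x)}{\Per(b_0,b_1,\dots,b_k,x,\dots,x)}
$$
is concave on $\R_{++}^N$. Let $A$ have rows $b_0,\dots,b_k$, let $A'$ be $A$ without $b_0$, and write $F_A=rF_{A'}$ with $r$ series-parallel. Put $x^{-1}=(1/x_1,\dots,1/x_N)$. The numerator of $Q$ is $(N-k)!\,x_1\cdots x_N\,F_{A'}(x^{-1})$ and the denominator is $(N-k-1)!\,x_1\cdots x_N\,F_A(x^{-1})$. Hence $Q(x)=(N-k)/r(x^{-1})$. The transformation $f(x)\mapsto1/f(x^{-1})$ fixes the coordinates, inverts the scalars $c$, and exchanges sums with parallel sums. So $Q$ is series-parallel, and Fact~\ref{conc} applies.

\end{document}
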